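\documentclass[letterpaper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\yin}{y_{\mathrm{in}}}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\yd}{y_{\mathrm{des}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Second-Order Control of Fields Through Shocks:\\
Viscosity-Independent Convergence for Periodic Potential Burgers Flows with Tapered Costs}}
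\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control of the Burgers equation on a torus of any dimension, with smooth curl-free initial data and actuators. The cost is a quadratic running cost with a smooth target and a smooth weight that vanishes at the final time. As the viscosity $\eps$ tends to zero, shocks form and the derivative of the state with respect to the control can blow up. We prove that the first three derivatives of the cost nevertheless stay bounded, uniformly in $\eps$, on bounded sets of controls. Nothing is assumed about the size of the data, the length of the horizon, or the number, shape and interactions of the shocks. Consequently the inviscid cost has a locally Lipschitz Hessian, which is the limit of the viscous Hessians. We apply this to a second-order version of Spatio-Temporal Differential Dynamic Programming (STDDP). With cubic regularization it reaches an $\eta$-approximate second-order stationary point in $O(\eta^{-3/2})$ iterations. Without regularization, and for small $\eps$, it converges quadratically near each nondegenerate inviscid minimizer. The constants do not depend on $\eps$. In contrast, we give a problem on which the original STDDP, with any learning rates in $[0,1]$, needs order $1/\eps$ iterations. Further examples show that the inviscid cost need not be $C^3$ and that the condition at the final time cannot be dropped.
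\end{abstract}

%=====================================================================
\section{Introduction}

Transport is much stronger than diffusion in many of the fields that one would like to control, such as gas flow and traffic. These fields steepen into thin fronts, which move, merge and change shape in response to the control. The standard model of this behavior is the Burgers equation. In one dimension it is the simplest nonlinear conservation law, and in higher dimensions its curl-free solutions develop intricate networks of shocks \cite{bec}.

Fronts are an obstacle for optimization methods built on Taylor expansions. At viscosity $\eps$ a front has width of order $\eps$, so a linearization of the state stops being accurate once the front has moved by that much. Each further derivative with respect to the control costs another factor $1/\eps$. At $\eps=0$ the map from control to state is in general not differentiable even into $L^1$. One would therefore expect the region in which a second-order method works to shrink to a point with the viscosity.

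At fixed viscosity, second-order methods are well understood. Local convergence theorems are available for the Burgers equation \cite{troltzsch} and the Navier--Stokes equations \cite{hinze}, and the mesh-independence principle \cite{allgower} explains why Newton iteration counts survive grid refinement. The estimates for these flows use parabolic smoothing, so their constants depend on $\eps$.

A separate literature treats the shocks directly. Bressan and Marson \cite{bressan} introduced a variational calculus that tracks shock positions, and Ulbrich \cite{ulbrich} proved Fr\'echet differentiability of tracking costs for convex scalar laws. Later work covers descent methods \cite{castro}, convergence of discrete adjoints \cite{giles}, and generalized Riemann problems for systems \cite{breitkopf}. These results are of first order and in one space dimension, and the statements about tracking costs rest on hypotheses about the shock pattern. Computing even first-order sensitivities across shocks remains an active subject \cite{schafer}. We know of no earlier second-order theory that is uniform in the viscosity and free of such hypotheses.

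Evans, So, Kendall, Liu and Theodorou \cite{evans} carried Differential Dynamic Programming (DDP) \cite{jacobson} over to fields. Their method, STDDP, is formulated before any discretization is chosen. It expands the cost to second order and the dynamics to first order, and its nonlinear test case is the Burgers equation. They name second-order expansions of the dynamics and higher space dimensions as directions for future work. A formulation without a mesh still has a smallest length, namely the width of a front. This raises the question of whether the number of iterations can be made independent of that length too.

This paper answers the question for periodic, curl-free Burgers flows with smooth data in any dimension. The cost is a smooth quadratic running cost that is \emph{tapered}, meaning that its weight vanishes at the final time. Our main result (Theorem~\ref{thm:main}) is that the Hessian of the cost is bounded and Lipschitz on bounded sets of controls, uniformly down to and including $\eps=0$, whatever the shocks do. The proof writes the third variation of the velocity potential as a third cumulant of a random path. An identity for three independent copies of the path splits this cumulant into a divergence and a remainder, and the equation itself bounds the remainder in $L^1$. We deduce viscosity-independent global and local convergence estimates for STDDP with second-order dynamics (Theorem~\ref{thm:conv}). We then show that STDDP with first-order dynamics can need order $1/\eps$ iterations (Theorem~\ref{thm:lower}), and that neither the order of regularity nor the taper is an artifact of the proof (Proposition~\ref{prop:sharp}).

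%=====================================================================
\section{Preliminaries and Problem Statement}

Let $D=(\R/\ell\mathbb Z)^d$ with $d\ge1$, and let $T>0$. We write $\iint$ for the integral over $(0,T)\times D$. Controls belong to $\mathcal U=L^2(0,T;\R^k)$, with norm $\|\cdot\|$, and $\|\cdot\|_1$ is the norm of $L^1(0,T;\R^k)$. For $0<\eps\le1$ the field $y:[0,T]\times D\to\R^d$ solves
\begin{equation}\label{eq:burgers}
\partial_t y+(y\cdot\nabla)y=\eps\Delta y+m(x)U(t),\qquad y(0,\cdot)=\yin ,
\end{equation}
where the columns $m_1,\dots,m_k$ of $m$ are the actuators.

\begin{assumption}\label{as:data}
The vector fields $\yin,m_1,\dots,m_k$ on $D$ are smooth and curl-free.
\end{assumption}

The curl condition is vacuous for $d=1$. The cost functional is
\begin{equation}\label{eq:cost}
J_\eps(U)=\frac12\iint q\,|y-\yd|^2+\frac R2\|U\|^2 .
\end{equation}

\begin{assumption}\label{as:cost}
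The weight $q\ge0$ and the target $\yd$ are smooth on $[0,T]\times D$, $R>0$, and $q(T,\cdot)=0$.
\end{assumption}

Both assumptions are in force unless we say otherwise. Choose primitives on $\R^d$ with $\nabla\win=\yin$ and $\nabla M_j=m_j$. Each is the sum of a linear and a periodic function. Then $y=\nabla w$, where the potential $w$ solves
\begin{equation}\label{eq:hj}
\partial_t w+\tfrac12|\nabla w|^2=\eps\Delta w+M(x)\cdot U(t),\qquad w(0,\cdot)=\win .
\end{equation}
Put $h=2\eps$. For $t\in(0,T]$ let $\Omega=C([0,t];\R^d)$, with norm $\|\cdot\|_\infty$. The Hopf--Cole transformation \cite{hopf} and the Feynman--Kac formula give
\begin{equation}\label{eq:fk}
w(t,x)=-h\log\mathbb E\,e^{-S(X)/h},\qquad
S(X)=\win(X_t)+\int_0^tM(X_r)\cdot U(t-r)\rd r ,
\end{equation}
where $X=x+\sqrt h\,W$ and $W$ is a standard Brownian motion.

Since $\|X\|_\infty$ has all exponential moments, we may differentiate under the expectation. Thus, for fixed $\eps>0$, $w$ is smooth in $(x,U)$ and $J_\eps$ is smooth on $\mathcal U$. Equation \eqref{eq:hj} and its derivatives in $(x,U)$ hold in time-integrated form, by approximation of $U$ with smooth controls. Translating the path in \eqref{eq:fk} shows that $w(t,x+\ell e_j)-w(t,x)$ is affine in $U$ and independent of $x$ and $\eps$. In particular, the second and higher derivatives of $w$ with respect to $U$ are periodic.

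\begin{remark}
We work on a ball $\|U\|\le K$. The letter $C$ denotes constants that depend only on $d,\ell,T,K$, $\|\yin\|_{C^1}$ and $\sup_{|u|=1}\|mu\|_{C^2}$, and, where the cost is involved, on $R$, $\|q\|_{C^3}$ and $\|\yd\|_{C^2}$. They never depend on $\eps$, $t$ or $x$.
\end{remark}

%=====================================================================
\section{Expansions of the Cost and the Field}

Until the end of Section~\ref{sec:third} we fix $0<\eps\le1$, a control with $\|U\|\le K$, and a direction $v\in\mathcal U$ with $\|v\|_1\le1$. Primes denote derivatives with respect to $\theta$ along $U+\theta v$, and $z=y'=\nabla w'$. From \eqref{eq:hj},
\begin{align}
\partial_tz+\nabla(y\cdot z)&=\eps\Delta z+mv, & z(0,\cdot)&=0,\label{eq:z}\\
\partial_tw''+y\cdot\nabla w''+|z|^2&=\eps\Delta w'', & w''(0,\cdot)&=0.\label{eq:w2}
\end{align}
The cost is quadratic in the field, but its higher variations are linear in those of the potential.

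\begin{lemma}\label{lem:cost}
Let $\psi_\eps=\partial_tq+\eps\Delta q+\dv(q\,\yd)$. Then
\begin{equation}\label{eq:J23}
J_\eps''=R\|v\|^2+\iint\psi_\eps\,w'',\qquad J_\eps'''=\iint\psi_\eps\,w''' .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:w2}, $(\frac12|y-\yd|^2)''=-\partial_tw''+\eps\Delta w''-\yd\cdot\nabla w''$. Multiply by $q$ and integrate by parts, using $q(T,\cdot)=0$ and $w''(0,\cdot)=0$. This gives the first identity for every $\theta$. The second follows because $\psi_\eps$ does not depend on the control.
\end{proof}

To expand the potential, fix $(t,x)$ and introduce the polymer measure (see e.g.\ \cite{bakhtin})
\[
\av{\Psi}=\mathbb E\big[\Psi(X)e^{-S(X)/h}\big]\big/\,\mathbb E\,e^{-S(X)/h}.
\]
Variances and covariances refer to this measure. The variance of a vector is the sum of the variances of its components. Put $b_r=m\,U(t-r)$ and $c_r=m\,v(t-r)$, and define
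\begin{equation}\label{eq:FP}
F(X)=\int_0^tM(X_r)\cdot v(t-r)\rd r,\qquad P(X)=\yin(X_t)+\int_0^tb_r(X_r)\rd r .
\end{equation}
With $D$ in front of a map denoting its Fr\'echet derivative, we have on $\Omega$
\begin{equation}\label{eq:FPbounds}
|P|+\|DP\|+\|DF\|+\|D^2F\|\le C .
\end{equation}

For a functional of one or several paths, $\nabla$ and $\dv$ denote derivatives with respect to a common constant translation of all the paths. Thus $P=\nabla S$. Let $X^1,X^2,\dots$ be independent samples of the polymer measure, called replicas. Write $P_i=P(X^i)$ and $P_{ij}=P_i-P_j$, and likewise for $F$. The quotient rule gives a formula familiar from spin glass theory \cite{talagrand}: for $\Psi=\Psi(X^1,\dots,X^n)$,
\begin{equation}\label{eq:replica}
\nabla_x\av{\Psi}=\av{\nabla\Psi}-h^{-1}\av{\Psi\,(P_1+\dots+P_n-nP_{n+1})}.
\end{equation}
Set $\bar F=F-\av F$ and $\kappa(\Psi)=\Cov(\bar F^2,\Psi)$. Differentiating \eqref{eq:fk} in $\theta$ and in $x$ yields
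\begin{gather}
w'=\av F,\qquad w''=-h^{-1}\Var F,\qquad w'''=h^{-2}\kappa(F),\label{eq:cum}\\
y=\av P,\qquad \dv y=\av{\dv P}-h^{-1}\Var P,\qquad z=\av{\nabla F}-h^{-1}\Cov(F,P).\label{eq:cumx}
\end{gather}

\begin{lemma}\label{lem:sigma}
Let $\sigma(t,x)=1+h^{-1}\Var P$. Then
\[
|y|\le C,\qquad -C\sigma\le\dv y\le C,\qquad \sigma\le C/\eps,\qquad \int_D\sigma(t,x)\rd x\le C .
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:FPbounds}, \eqref{eq:cumx} and $\int_D\dv y\rd x=0$.
\end{proof}

The function $\sigma$ measures compression. It is large in a shock layer, but its integral is bounded, so every error of size $C\sigma$ is harmless.

%=====================================================================
\section{Integration by Parts in Path Space}

The functional $F$ depends on the whole path, while differentiation in $x$ produces only the vector $P$. In this section we replace $F$ by a smooth function of $P$. Near a shock the polymer measure is spread over several characteristics, and we make no attempt to locate them. We use only that a characteristic is determined by its position and momentum at one time.

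For $(x,p,n)\in\R^d\times\R^d\times\Omega$, let $\xi=\Gamma(x,p,n)\in\Omega$ solve
\begin{equation}\label{eq:Gamma}
\xi_r=x-rp+n_r+\int_0^r(r-s)\,b_s(\xi_s)\rd s .
\end{equation}
For $n=0$ this is the backward characteristic with position $x$ and momentum $p$. Define
\begin{equation}\label{eq:N}
N_r(X)=X_r-X_0+rP(X)-\int_0^r(r-s)\,b_s(X_s)\rd s,\qquad g(x,p)=F\big(\Gamma(x,p,0)\big).
\end{equation}
Then $N_0=0$, the map $N:\Omega\to\Omega$ satisfies $\|DN\|\le C$, and every path obeys
\begin{equation}\label{eq:coords}
X=\Gamma\big(X_0,P(X),N(X)\big).
\end{equation}
Let $\omega_r=|U(t-r)|+|v(t-r)|$, so that $\int_0^t\omega_r\rd r\le C$.

\begin{lemma}\label{lem:gronwall}
The maps $\Gamma$ and $g$ are well defined and smooth, and their first and second derivatives are bounded by $C$. There are smooth maps $\alpha_r:\Omega\to\R^d$, measurable in $r$, with $|\alpha_r|+\|D\alpha_r\|\le C\omega_r$ and
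\begin{equation}\label{eq:alpha}
D_n(F\circ\Gamma)(x,p,n)[\delta n]=\int_0^t\alpha_r\big(\Gamma(x,p,n)\big)\cdot\delta n_r\rd r .
\end{equation}
\end{lemma}

\begin{proof}
This follows from Gronwall's inequality; see Section~\ref{sec:S1} of the Supplementary Information.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $k^{r,j}\in\Omega$ be the path $s\mapsto\min(r,s)e_j$. If $\Psi$ is $C^1$ on $\Omega$, and $\Psi$ and $D\Psi$ grow at most polynomially, then the $j$th component of $N_r$ satisfies
\begin{equation}\label{eq:ibp}
\av{N_{r,j}\Psi}=h\av{D\Psi[k^{r,j}]} .
\end{equation}
\end{lemma}

\begin{proof}
Gaussian integration by parts states that $\mathbb E[(X_r-x)_j\tilde\Psi]=h\,\mathbb E\,D\tilde\Psi[k^{r,j}]$. Apply it to $\tilde\Psi=\Psi e^{-S/h}$. Since $\min(r,s)=r-(r-s)_+$, we have $(X_r-x)_j+DS[k^{r,j}]=N_{r,j}$, and \eqref{eq:ibp} follows.
\end{proof}

\begin{corollary}\label{cor:var}
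We have $\av{\|X^1-X^2\|_\infty^2}\le Ch\sigma$. Hence $\Var\Psi\le Ch\sigma\,\mathrm{Lip}(\Psi)^2$ for every Lipschitz functional $\Psi$ on $\Omega$, and
\begin{equation}\label{eq:second}
|w''|+|z|\le C\sigma .
\end{equation}
\end{corollary}

\begin{proof}
Let $Y=N_{r,j}-N_{s,j}$ and $\tilde k=k^{r,j}-k^{s,j}$. Then $\|\tilde k\|_\infty=|r-s|$, so $|DY[\tilde k]|\le C|r-s|$. By \eqref{eq:ibp} with $\Psi=Y^3$,
\[
\av{Y^4}=3h\av{Y^2DY[\tilde k]}\le Ch|r-s|\av{Y^4}^{1/2}.
\]
Thus $\av{|N_r-N_s|^4}\le Ch^2|r-s|^2$. Kolmogorov's criterion \cite[Theorem I.2.1]{revuz} bounds the fourth moment of the supremum of a continuous process that starts at zero and has such increments. It gives $\av{\|N\|_\infty^4}\le Ch^2$. By \eqref{eq:coords} and Lemma~\ref{lem:gronwall},
\[
\|X^1-X^2\|_\infty\le C\big(|P_{12}|+\|N(X^1)\|_\infty+\|N(X^2)\|_\infty\big),
\]
so the mean square is at most $C(\Var P+h)=Ch\sigma$. The other claims follow from $\Var\Psi=\frac12\av{|\Psi(X^1)-\Psi(X^2)|^2}$, from \eqref{eq:cum} and \eqref{eq:cumx}, and from the Cauchy--Schwarz inequality.
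\end{proof}

\begin{corollary}\label{cor:transfer}
With $G=g(x,P)$ we have $|\kappa(F)-\kappa(G)|\le Ch^2\sigma$.
\end{corollary}

\begin{proof}
By \eqref{eq:coords} and \eqref{eq:alpha},
\[
F-G=\int_0^ta_r\cdot N_r\rd r,\qquad a_r(X)=\int_0^1\alpha_r\big(\Gamma(x,P(X),\lambda N(X))\big)\rd\lambda ,
\]
and $|a_r|+\|Da_r\|\le C\omega_r$. Apply \eqref{eq:ibp} to $\Psi=(\bar F^2-\Var F)\,a_{r,j}$. This gives
\[
\kappa(a_{r,j}N_{r,j})=h\av{(\bar F^2-\Var F)\,Da_{r,j}[k^{r,j}]}+2h\Cov\big(F,\;a_{r,j}\,DF[k^{r,j}]\big).
\]
The first term is at most $Ch\,\omega_r\Var F$ in absolute value. In the second, the functional $a_{r,j}DF[k^{r,j}]$ is $C\omega_r$-Lipschitz by \eqref{eq:FPbounds}. Corollary~\ref{cor:var} therefore bounds both terms by $C\omega_rh^2\sigma$. Sum over $j$ and integrate in $r$.
\end{proof}

%=====================================================================
\section{The Third Variation of the Field}\label{sec:third}

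Inside a shock layer $w'''$ can be of order $\eps^{-2}$, so an estimate of its absolute value is of no use. The following identity supplies the cancellation. It holds for any law of $(F,P)$ with finite moments.

\begin{lemma}\label{lem:three}
Let $g\in C^2(\R^d)$ have bounded Hessian, and define
\begin{gather*}
\beta_{ij}=\int_0^1\nabla g(P_i+\lambda P_{ji})\rd\lambda,\qquad \nu=F_{13}P_{23}-F_{23}P_{13},\\
B=\int_0^1\!\!\int_0^\lambda D^2g\big((1-\lambda)P_1+(\lambda-\mu)P_2+\mu P_3\big)\rd\mu\rd\lambda .
\end{gather*}
Then
\begin{equation}\label{eq:three}
\kappa\big(g(P)\big)=\tfrac12\av{F_{12}^2\,\beta_{12}\cdot(P_1+P_2-2P_3)}-\tfrac13\av{B[\nu,\nu]},
\end{equation}
and
\begin{equation}\label{eq:gram}
\tfrac13\big|\av{B[\nu,\nu]}\big|\le\|D^2g\|_\infty\big(\Var F\,\Var P-|\Cov(F,P)|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $G_i=g(P_i)$ and $G_{ij}=G_i-G_j$. Centering the variables and using independence gives
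\[
\kappa\big(g(P)\big)=\tfrac12\av{F_{12}^2\,(G_1+G_2-2G_3)}.
\]
The fundamental theorem of calculus gives $G_{ij}=\beta_{ij}\cdot P_{ij}$ and $\beta_{13}-\beta_{12}=BP_{32}$. Since $G_1+G_2-2G_3=G_{21}-2G_{31}$, it follows that
\[
G_1+G_2-2G_3-\beta_{12}\cdot(P_1+P_2-2P_3)=-2(\beta_{13}-\beta_{12})\cdot P_{31}=-2B[P_{31},P_{32}].
\]
For \eqref{eq:three} it remains to show that $\av{F_{12}^2B[P_{31},P_{32}]}=\frac13\av{B[\nu,\nu]}$. The matrix $B$ is an integral against the uniform measure of mass $\frac12$ on a simplex, so it is unchanged when the replicas are permuted. The three cyclic permutations of $F_{12}^2B[P_{31},P_{32}]$ have the same mean. With $f=F_{13}$, $\tilde f=F_{23}$, $p=P_{13}$ and $\tilde p=P_{23}$, their sum is
\[
(f-\tilde f)^2B[p,\tilde p]+\tilde f^2B[p-\tilde p,p]+f^2B[\tilde p,\tilde p-p]
=B[f\tilde p-\tilde fp,\;f\tilde p-\tilde fp]=B[\nu,\nu].
\]
This proves \eqref{eq:three}.

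The component $\nu_j$ is the determinant of the $3\times3$ matrix with independent rows $(1,F_i,P_i\cdot e_j)$. Expanding its square over pairs of permutations gives Andr\'eief's identity: $\av{\nu_j^2}$ is $3!$ times the Gram determinant of $(1,F,P\cdot e_j)$. Hence $\av{|\nu|^2}=6(\Var F\Var P-|\Cov(F,P)|^2)$. Since $|B|\le\frac12\|D^2g\|_\infty$, we obtain \eqref{eq:gram}.
\end{proof}

\begin{remark}
The averages $\beta_{ij}$ and $B$ are the multivariate divided differences of Kergin interpolation \cite{micchelli}. For convex $g$ the last term of \eqref{eq:three} has a sign. A related scalar inequality between covariances of convex functions was proved by Bal\'azs and Sepp\"al\"ainen \cite{balazs}.
\end{remark}

The vector $\nu$ vanishes whenever two of the three replicas coincide. The remainder in \eqref{eq:three} therefore detects three distinct characteristics arriving at one point, which is what happens when shocks interact. The total amount of interaction is bounded by the equation.

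\begin{lemma}\label{lem:interaction}
The function $\mathcal I=h^{-2}\big(\Var F\Var P-|\Cov(F,P)|^2\big)\ge0$ satisfies $\iint\mathcal I\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:cum}, \eqref{eq:cumx} and \eqref{eq:second},
\[
\mathcal I=w''\big(\dv y-\av{\dv P}\big)-\big|z-\av{\nabla F}\big|^2\le w''\dv y-|z|^2+C\sigma .
\]
Integrating \eqref{eq:w2} over $(0,T)\times D$ gives
\[
\iint\big(w''\dv y-|z|^2\big)=\int_Dw''(T,x)\rd x ,
\]
which is nonpositive by \eqref{eq:cum}. Lemma~\ref{lem:sigma} completes the proof.
\end{proof}

\begin{theorem}\label{thm:third}
Let Assumption~\ref{as:data} hold, $0<\eps\le1$, $\|U\|\le K$ and $\|v\|_1\le1$. Then $w'''=\dv A+E$ with a periodic vector field $A$ and a periodic function $E$ such that
\[
\sup_{t}\int_D|A|\rd x+\iint|E|\le C .
\]
In particular, $\big|\iint\psi\,w'''\big|\le C(\|\psi\|_\infty+\|\nabla\psi\|_\infty)$ for every smooth $\psi$ on $[0,T]\times D$.
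\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:three} to the function $g(x,\cdot)$ of \eqref{eq:N}, and put $\Phi=\frac12F_{12}^2\beta_{12}$. We regard $\Phi$ as a functional of two paths, with $x=X^1_0$. Translating both paths by $\ell e_j$ leaves $P_1$, $P_2$ and $F_{12}$ unchanged and adds a constant to $g$. So $\av\Phi$ is periodic in $x$.

By \eqref{eq:FPbounds} and Lemma~\ref{lem:gronwall},
\[
|\beta_{12}|+|\dv\beta_{12}|\le C,\qquad |F_{12}|+|\nabla F_{12}|\le C\|X^1-X^2\|_\infty .
\]
Corollary~\ref{cor:var} then gives $\av{|\Phi|+|\dv\Phi|}\le Ch\sigma$. By \eqref{eq:replica} with $n=2$, the first term on the right of \eqref{eq:three} equals
\[
\av{\Phi\cdot(P_1+P_2-2P_3)}=-h\dv_x\av\Phi+h\av{\dv\Phi}.
\]
Since $w'''=h^{-2}\kappa(F)$, we obtain $w'''=\dv A+E$ with
\[
A=-h^{-1}\av\Phi,\qquad
E=h^{-2}\big(\kappa(F)-\kappa(G)\big)+h^{-1}\av{\dv\Phi}-\tfrac13h^{-2}\av{B[\nu,\nu]}.
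\]
Here $|A|\le C\sigma$, and $|E|\le C(\sigma+\mathcal I)$ by Corollary~\ref{cor:transfer} and \eqref{eq:gram}. The result follows from Lemmas~\ref{lem:sigma} and~\ref{lem:interaction}.
\end{proof}

%=====================================================================
\section{Recovering the Inviscid Problem}

We now display the viscosity as a superscript. As $\eps\to0$, the potential $w^\eps$ converges to the viscosity solution $w^0$ of \eqref{eq:hj} with $\eps=0$, and for $d=1$ the field $y^0=\nabla w^0$ is the entropy solution of the Burgers equation \cite{lions,bec}. We define $J_0$ by \eqref{eq:cost} with $y=y^0$. The convergence that we need is included in the proof below.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:cost}, $J_\eps$ is twice Fr\'echet differentiable on $\mathcal U$ for every $\eps\in[0,1]$. For each $K$ there is a constant $L$ such that, for all $\eps\in[0,1]$ and $\|U\|,\|\tilde U\|\le K$,
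\begin{gather}
J_\eps(U)+\|DJ_\eps(U)\|+\|D^2J_\eps(U)\|\le L,\label{eq:main1}\\
\|D^2J_\eps(U)-D^2J_\eps(\tilde U)\|\le L\|U-\tilde U\|,\label{eq:main2}\\
\|D^jJ_\eps(U)-D^jJ_0(U)\|\le L\,\eps^{1-j/3},\qquad j=0,1,2.\label{eq:main3}
\end{gather}
\end{theorem}

\begin{proof}
Let $\eps>0$. We have $J_\eps'=R\int_0^TU\cdot v\rd t+\iint q(y-\yd)\cdot z$, and $J_\eps''$ and $J_\eps'''$ are given by \eqref{eq:J23}. By Lemma~\ref{lem:sigma}, \eqref{eq:second}, Theorem~\ref{thm:third} and homogeneity,
\[
|D^jJ_\eps(U)[v,\dots,v]|\le C\|v\|^j,\qquad j=0,1,2,3 .
\]
Polarization gives \eqref{eq:main1} and \eqref{eq:main2} for $\eps>0$.

For the limit we use the $L^1$ argument of Lin and Tadmor \cite{lin}. Let $0<\delta<\eps$. The periodic function $u=w^\eps-w^\delta$ vanishes at $t=0$ and solves
\[
\partial_tu+\bar y\cdot\nabla u=\delta\Delta u+(\eps-\delta)\dv y^\eps,\qquad \bar y=\tfrac12(y^\eps+y^\delta).
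\]
By Lemma~\ref{lem:sigma}, $\dv\bar y\le C$ and $\int_D|\dv y^\eps|\le C$. Hence $\frac{\mathrm d}{\mathrm dt}\int_D|u|\le C\int_D|u|+C\eps$, and so $\int_D|u|\le C\eps$. As $|\nabla u|\le C$, it follows that $u\to0$ uniformly when $\eps\to0$. Then $\int_D|\nabla u|^2\le\|u\|_\infty\int_D|\Delta u|\to0$, uniformly in $t$. Thus $y^\eps$ converges in $L^2$ and $J_\eps\to J_0$. Using \eqref{eq:hj} for $\frac12|y|^2$ and integrating by parts,
\[
J_\eps(U)-J_\delta(U)=\iint\psi_0\,u-\iint\nabla q\cdot(\eps y^\eps-\delta y^\delta),
\]
which is at most $C\eps$ in absolute value.

Now take $\|v\|=1$ and $\phi(\theta)=(J_\eps-J_\delta)(U+\theta v)$. The bounds on the ball of radius $K+1$ give $|\phi|\le C\eps$ and $|\phi'''|\le C$ on $[-1,1]$. Central differences with step $\eps^{1/3}$ give $|\phi'(0)|\le C\eps^{2/3}$ and $|\phi''(0)|\le C\eps^{1/3}$. So $J_\eps$ and its first two derivatives are uniformly Cauchy on balls. Letting $\delta\to0$ shows that $J_0$ is $C^2$ and proves \eqref{eq:main3}. The bounds \eqref{eq:main1} and \eqref{eq:main2} pass to the limit.
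\end{proof}

\begin{remark}
The closest second-order statement that we know is from semi-discrete optimal transport. There Kitagawa, M\'erigot and Thibert \cite{kitagawa} prove $C^{2,\alpha}$ regularity for the integral of a minimum of finitely many functions, in the region where every cell keeps a positive mass. In Theorem~\ref{thm:main} the minimum runs over all paths, and the cells between shocks may appear and disappear.
\end{remark}

%=====================================================================
\section{The Backward Equations and Control Updates}

Let $\eps>0$. Given a nominal control $U$, a state weight $\rho(t,x)$ and a number $\lambda\ge0$, consider the linear-quadratic problem
\begin{equation}\label{eq:lq}
\min_{v\in\mathcal U}\;DJ_\eps(U)[v]+\frac12\iint\rho\,|z|^2+\frac{R+\lambda}2\|v\|^2\qquad\text{subject to \eqref{eq:z}}.
\end{equation}
Write $\mathcal Az=\eps\Delta z-\nabla(y\cdot z)$ and $R_\lambda=R+\lambda$. In the notation of \cite{evans}, the backward equations of \eqref{eq:lq} and its feedback law are
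\begin{equation}\label{eq:riccati}
\begin{aligned}
-\dot V_{XX}&=\rho+\mathcal A^*V_{XX}+V_{XX}\mathcal A-R_\lambda^{-1}V_{XX}mm^*V_{XX}, & V_{XX}(T)&=0,\\
-\dot V_X&=q(y-\yd)+\mathcal A^*V_X-R_\lambda^{-1}V_{XX}m\,(RU+m^*V_X), & V_X(T)&=0,\\
v&=-R_\lambda^{-1}\big(RU+m^*V_X+m^*V_{XX}z\big).
\end{aligned}
\end{equation}
Our analysis uses only the variational description of each step and assumes that the step is computed exactly.

The STDDP method \cite[Algorithm 1]{evans} solves \eqref{eq:riccati} and \eqref{eq:z} with $\rho=q$ and $\lambda=0$, and adds $\gamma v$ to the control for a learning rate $\gamma$. It is therefore the damped Gauss--Newton iteration
\begin{equation}\label{eq:stddp}
U^{i+1}=U^i-\gamma_i\,\mathcal G_\eps(U^i)^{-1}DJ_\eps(U^i),\qquad \mathcal G_\eps(U)[v,v]=R\|v\|^2+\iint q|z|^2 ,
\end{equation}
where forms are identified with vectors and operators on $\mathcal U$.

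Expanding the dynamics to second order requires one more scalar backward equation.

\begin{lemma}\label{lem:rho}
Let $\rho$ solve
\begin{equation}\label{eq:rho}
\partial_t\rho+\dv(\rho y)+\eps\Delta\rho=\psi_\eps,\qquad\rho(T,\cdot)=0 .
\end{equation}
Then $D^2J_\eps(U)[v,v]=R\|v\|^2+\iint\rho|z|^2$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:rho} into \eqref{eq:J23}, integrate by parts, and use \eqref{eq:w2}.
\end{proof}

With this weight and $\lambda=0$, problem \eqref{eq:lq} yields the Newton update whenever the Hessian is coercive:
\begin{equation}\label{eq:newton}
U^{i+1}=U^i-D^2J_\eps(U^i)^{-1}DJ_\eps(U^i).
\end{equation}
Computing Newton steps by a backward sweep is classical \cite{dunn}. Far from a minimizer we use the cubic regularization of Nesterov and Polyak \cite{nesterov}, with a parameter $\Lambda>0$:
\begin{equation}\label{eq:cubic}
U^{i+1}=U^i+v^i,\qquad v^i\in\operatorname*{argmin}_{v\in\mathcal U}\;DJ_\eps(U^i)[v]+\tfrac12D^2J_\eps(U^i)[v,v]+\tfrac\Lambda6\|v\|^3 .
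\end{equation}
The step $v^i$ satisfies the optimality condition of \eqref{eq:lq} with $\lambda=\Lambda\|v^i\|/2$. We refer to \eqref{eq:newton} and \eqref{eq:cubic} as second-order STDDP. As in \cite{evans}, the forward pass uses the linearized dynamics \eqref{eq:z}.

%=====================================================================
\section{Continuous-Time Convergence Analysis}

Theorem~\ref{thm:main} provides exactly the constants that enter the classical theory of Newton's method.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:data} and~\ref{as:cost} hold.
\begin{enumerate}
\item[(a)] Let $U^0\in\mathcal U$ and $\bar J=\sup_{0<\eps\le1}J_\eps(U^0)$. Let $L$ be the constant of Theorem~\ref{thm:main} for $K=1+(2\bar J/R)^{1/2}$, and let $\Lambda\ge9L$. For all $\eps\in(0,1]$ and $\eta>0$, the iteration \eqref{eq:cubic} is well defined and produces an iterate with
\[
\|DJ_\eps(U^i)\|\le\eta,\qquad D^2J_\eps(U^i)\ge-2\sqrt{\Lambda\eta}\,I,\qquad i\le1+7\bar J\Lambda^{1/2}\eta^{-3/2}.
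\]
\item[(b)] Suppose that $DJ_0(U^*)=0$ and $D^2J_0(U^*)\ge2\mu I$ with $\mu>0$. Let $L$ be the constant for $K=1+\|U^*\|$, and let $r=\min\{1,\mu/(2L)\}$. There is $\eps_0>0$ with the following property. For $0<\eps\le\eps_0$, $J_\eps$ has exactly one critical point $U_\eps$ within distance $r$ of $U^*$. It is a local minimizer, and $\|U_\eps-U^*\|\le2L\eps^{2/3}/\mu$. From every $U^0$ with $\|U^0-U^*\|\le r/4$, the iteration \eqref{eq:newton} converges to $U_\eps$, and
\[
\|U^{i+1}-U_\eps\|\le\frac L{2\mu}\|U^i-U_\eps\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:S2} of the Supplementary Information.
\end{proof}

Thus, near $U^*$, accuracy $\eta$ takes $O(\log\log(1/\eta))$ iterations from a ball whose radius does not shrink with the viscosity.

\begin{remark}
The hypothesis of (b) concerns the Hessian alone, and it is generic. The operator $D^2J_0-RI$ is compact (Section~\ref{sec:S2}), so $DJ_0$ is a $C^1$ Fredholm map of index zero on a separable Hilbert space. By Smale's theorem \cite{smale}, the regular values of such a map form a residual set. Hence, if the control cost is replaced by $\frac R2\|U-U_{\mathrm{ref}}\|^2$, every local minimizer of $J_0$ has a coercive Hessian for a residual set of $U_{\mathrm{ref}}\in\mathcal U$. The added linear term does not affect the proof of (b).
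\end{remark}

For the original method the same estimates give a bound that grows as the viscosity decreases.

\begin{prop}\label{prop:upper}
In the setting of Theorem~\ref{thm:conv}(a), the iteration \eqref{eq:stddp} with $\gamma_i=\gamma=\min\{1,R/L\}$ reaches $\|DJ_\eps(U^i)\|\le\eta$ for some $i\le C\eps^{-1}\eta^{-2}$.
\end{prop}

\begin{proof}
By \eqref{eq:second} and Lemma~\ref{lem:sigma}, $RI\le\mathcal G_\eps\le(C/\eps)I$ on the ball of radius $K$. Suppose $J_\eps(U^i)\le\bar J$, so that $\|U^i\|\le K-1$. The direction $v=-\mathcal G_\eps^{-1}DJ_\eps(U^i)$ has $\|\gamma v\|\le1$. Therefore
\[
J_\eps(U^i)-J_\eps(U^{i+1})\ge\gamma\,\mathcal G_\eps[v,v]-\tfrac L2\gamma^2\|v\|^2\ge\tfrac\gamma2\mathcal G_\eps[v,v]\ge\frac{\eps}{C}\|DJ_\eps(U^i)\|^2 .
\]
By induction this holds for all $i$. Sum over $i$ and use $J_\eps\ge0$.
\end{proof}

%=====================================================================
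\section{Second-Order STDDP Algorithm}

Algorithm~\ref{alg} collects the steps. The Riccati equation has the same form and size as in \cite{evans}, with the state weight $q$ replaced by $\rho$. A Newton step takes one sweep, while a cubic step also involves a search for the scalar $\lambda$. Theorem~\ref{thm:conv} counts passes through the outer loop. It does not bound the work needed to resolve each PDE.

\begin{algorithm}[h]
\caption{Second-order STDDP}\label{alg}
\begin{algorithmic}[1]
\For{$i=0,1,2,\dots$}
\State Solve \eqref{eq:burgers} forward with the control $U^i$
\State Solve \eqref{eq:rho} backward for the weight $\rho$
\State Compute $v^i$ from \eqref{eq:lq} with $\lambda=0$ (Newton step) or from \eqref{eq:cubic} (cubic step)
\State Set $U^{i+1}=U^i+v^i$
\EndFor
\end{algorithmic}
\end{algorithm}

%=====================================================================
\section{Analytical Examples}

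The first example is a velocity reaching task. It shows that the factor $1/\eps$ in Proposition~\ref{prop:upper} is necessary. The Gauss--Newton form assigns curvature of order $1/\eps$ to the displacement of a shock, even when the cost does not depend on the position of that shock.

\begin{theorem}\label{thm:lower}
Let $d=k=1$, $\ell=2\pi$, $T=5\pi$, $m=1$, $\yin=-\sin x$, $\yd=1$, $q=T-t$, $R=1$ and $U^0=0$. There are $c,\eta_0>0$ such that, for $0<\eps\le1/32$ and any learning rates $\gamma_i\in[0,1]$, the iterates of \eqref{eq:stddp} satisfy
\[
\|DJ_\eps(U^n)\|>\eta_0\qquad\text{for all }n<c/\eps .
\]
The iteration \eqref{eq:newton} reaches the global minimizer of this problem in one step.
\end{theorem}

\begin{proof}
Let $\hat y$ be the uncontrolled solution, which has mean zero. Let $s_U$ solve $\ddot s_U=U$ with $s_U(0)=\dot s_U(0)=0$. Direct substitution shows that $y=\hat y(t,x-s_U(t))+\dot s_U(t)$. Hence
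\[
J_\eps(U)=\mathrm{const}(\eps)+\pi\int_0^Tq\,(\dot s_U-1)^2\rd t+\tfrac12\|U\|^2 .
\]
This is a quadratic functional whose Hessian $H\ge I$ and minimizer $U^*$ do not depend on $\eps$. The last claim follows. Moreover $z=\dot s_v-s_v\,\partial_x\hat y(t,x-s_U)$, so
\begin{equation}\label{eq:G}
\mathcal G_\eps[v,v]=H[v,v]+\int_0^Tq\,e_\eps\,s_v^2\rd t,\qquad e_\eps(t)=\int_D(\partial_x\hat y)^2\rd x ,
\end{equation}
and this form does not depend on $U$.

We first bound $e_\eps$ from below on $\mathcal T=[\frac12,4\pi]$. The maximum principle for $\partial_x\hat y$ gives $|\partial_x\hat y|\le2$ for $t\le\frac12$, and $\partial_x\hat y\le1/t$ for all $t>0$. Since $\hat y(t,\cdot)$ is periodic and has a zero, $|\hat y|\le2\pi/t$. So $\int_D\hat y^2$ falls from $\pi$ at $t=0$ to at most $\pi/2$ at $t=4\pi$. Its derivative is $-2\eps e_\eps$, and it loses at most $8\pi\eps\le\pi/4$ before $t=\frac12$. Therefore
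\begin{equation}\label{eq:diss}
\int_{\mathcal T}e_\eps\rd t\ge\frac\pi{8\eps}.
\end{equation}

Next, let $u=\dot s_{U^*}$. Replacing $u$ by $\max(u,0)$ does not increase the cost, so $u\ge0$ by uniqueness. The Euler--Lagrange equation $\ddot u=2\pi q(u-1)$ shows that $u$ does not vanish on any interval. Thus $s_{U^*}\ge2a$ on $\mathcal T$ for some $a>0$. Put $\eta_0=aT^{-3/2}$. If $\|DJ_\eps(U^n)\|\le\eta_0$, then $\|U^n-U^*\|\le\eta_0$, and so $s_{U^n}\ge a$ on $\mathcal T$. Since $q\ge\pi$ there, \eqref{eq:G} and \eqref{eq:diss} give
\begin{equation}\label{eq:far}
\mathcal G_\eps[U^n,U^n]\ge\frac{\pi^2a^2}{8\eps}.
\end{equation}

On the other hand, let $v^i=-\mathcal G_\eps^{-1}DJ_\eps(U^i)$. Since $H\le\mathcal G_\eps$ and $\gamma_i\in[0,1]$,
\[
J_\eps(U^i)-J_\eps(U^{i+1})=\gamma_i\mathcal G_\eps[v^i,v^i]-\tfrac12\gamma_i^2H[v^i,v^i]\ge\tfrac12\mathcal G_\eps[\gamma_iv^i,\gamma_iv^i].
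\]
The total decrease of the cost is at most $\pi\int_0^Tq\rd t=\pi T^2/2$. As $U^n=\sum_{i<n}\gamma_iv^i$, the Cauchy--Schwarz inequality gives $\mathcal G_\eps[U^n,U^n]\le n\pi T^2$. Comparing with \eqref{eq:far}, we find $n\ge\pi a^2/(8T^2\eps)$.
\end{proof}

The second example is a collision of three shocks. It marks the limits of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
There are examples with $d=k=1$ and smooth data in which
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:data} and~\ref{as:cost} hold and $J_0$ is not $C^3$;
\item[(b)] all assumptions except $q(T,\cdot)=0$ hold and $J_0$ is not $C^2$;
\item[(c)] a terminal cost $\frac12\int_Dq_f\,|y^0(T,x)|^2\rd x$ with smooth $q_f\ge0$ is not differentiable in the control.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\ell=10$, $\yd=0$ and $(p_1,p_2,p_3,p_4)=(3,1,-1,-3)$. Choose a smooth periodic $\win$ with $\win(x)\ge-x^2/2$, with equality exactly at the four points $-p_i$, and with $\win(x)=p_ix+p_i^2/2$ near $-p_i$. Let $M$ be smooth and periodic, equal to $1$ near $-p_2$ and to $0$ near the other three points. Take $U=\theta v$, where $v$ is smooth, has integral $1$, and is supported in a sufficiently short interval $[0,t_1]$. The Lax--Oleinik formula \cite{lions} reads
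\[
w^0(t,x)=\min_{\xi(t)=x}\Big\{\win(\xi(0))+\int_0^t\big(\tfrac12\dot\xi^2+\theta\,v\,M(\xi)\big)\rd s\Big\}.
\]
At $(t,x,\theta)=(1,0,0)$ the minimizers are the four straight segments starting from the points $-p_i$. By compactness, for nearby parameters every minimizer is uniformly close to one of them. Along such a path the forcing contributes $\theta$ if $i=2$ and $0$ otherwise. Hence, on a fixed neighborhood $\mathcal O$ of $(1,0)$ and for small $|\theta|$,
\[
w^0=\min\{\phi_1,\phi_2+\theta,\phi_3,\phi_4\},\qquad\phi_i=p_ix+\tfrac12p_i^2(1-t).
\]
In $\mathcal O$ we have $\frac12|y^0|^2=-\partial_tw^0$ almost everywhere. Use the affine coordinates $a=\phi_1-\phi_2$ and $b=\phi_3-\phi_2$, in which $\phi_4-\phi_2=a+3b$. Then $\partial_\theta w^0$ is the indicator function of
\[
Z_\theta=\{a>\theta,\ b>\theta,\ a+3b>\theta\}.
\]
For $\theta\ge0$ this is the wedge $\{a>\theta,\ b>\theta\}$. For $\theta<0$ it is the wedge minus a triangle that shrinks to $(1,0)$ and has area a positive multiple of $\theta^2$. The integral of a test function over the wedge is smooth in $\theta$. The slice of $Z_\theta$ at $t=1$ is the interval $(\theta/2,-\theta/4)$ for $\theta<0$, and is empty for $\theta\ge0$.

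For (a), take $T=2$ and $q$ supported in $\mathcal O$ with $\partial_tq(1,0)\ne0$. The $\theta$-derivative of the tracking term is $\int_{Z_\theta}\partial_tq$. Because of the triangle, its second derivative jumps at $\theta=0$.

For (b), take $T=1$ and $q$ supported in $\mathcal O$ with $q=1$ near $(1,0)$. The $\theta$-derivative of the tracking term is the integral of $\partial_tq$ over the wedge, minus the length $\frac34\max(-\theta,0)$ of the slice. It has a corner at $\theta=0$.

For (c), take $T=1$ and $q_f$ of small support, equal to $1$ near $0$. On that support $|y^0(1,\cdot)|^2$ equals $1$ on the slice and $9$ elsewhere. The terminal cost is therefore a constant minus $3\max(-\theta,0)$.
\end{proof}

Since the viscous costs converge pointwise to the inviscid ones, the uniform estimate \eqref{eq:main2} fails for the costs in (b) and (c). For the same reason there is no uniform bound on the fourth derivative in (a).

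%=====================================================================
\section{Discussion \& Conclusion}

For periodic curl-free Burgers flows with smooth data and tapered quadratic costs, shocks destroy the differentiability of the state but leave the cost with a locally Lipschitz Hessian. This holds in every dimension and through every formation and collision of shocks, and it cannot be improved to $C^3$. Second-order STDDP therefore has iteration bounds that are independent of the viscosity. STDDP with linearized dynamics does not: at a fixed small tolerance its worst-case iteration count is of order $1/\eps$, that is, proportional to the Reynolds number. The two quadratic models differ only through the scalar equation \eqref{eq:rho}.

The global result concerns approximate stationary points, not global minimizers. The simulations in \cite{evans} use Dirichlet conditions and a terminal cost, so they lie outside our assumptions. By Proposition~\ref{prop:sharp}, terminal costs cannot be included in Theorem~\ref{thm:main}. Boundary control, forward passes through the nonlinear dynamics, and fully discrete schemes are not treated here. Our proof also relies on the Hopf--Cole transformation, and it would be interesting to know whether Theorem~\ref{thm:third} holds for all uniformly convex Hamiltonians.

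%=====================================================================
\begin{thebibliography}{99}

\bibitem{bec} J.~Bec and K.~Khanin, ``Burgers turbulence,'' \emph{Physics Reports}, vol.~447, pp.~1--66, 2007.

\bibitem{troltzsch} F.~Tr\"oltzsch and S.~Volkwein, ``The SQP method for control constrained optimal control of the Burgers equation,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~6, pp.~649--674, 2001.

\bibitem{hinze} M.~Hinze and K.~Kunisch, ``Second order methods for optimal control of time-dependent fluid flow,'' \emph{SIAM J. Control Optim.}, vol.~40, pp.~925--946, 2001.

\bibitem{allgower} E.~L. Allgower, K.~B\"ohmer, F.~A. Potra, and W.~C. Rheinboldt, ``A mesh-independence principle for operator equations and their discretizations,'' \emph{SIAM J. Numer. Anal.}, vol.~23, pp.~160--169, 1986.

\bibitem{bressan} A.~Bressan and A.~Marson, ``A variational calculus for discontinuous solutions of systems of conservation laws,'' \emph{Comm. Partial Differential Equations}, vol.~20, pp.~1491--1552, 1995.

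\bibitem{ulbrich} S.~Ulbrich, ``A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms,'' \emph{SIAM J. Control Optim.}, vol.~41, pp.~740--797, 2002.

\bibitem{castro} C.~Castro, F.~Palacios, and E.~Zuazua, ``An alternating descent method for the optimal control of the inviscid Burgers equation in the presence of shocks,'' \emph{Math. Models Methods Appl. Sci.}, vol.~18, pp.~369--416, 2008.

\bibitem{giles} M.~Giles and S.~Ulbrich, ``Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, Parts 1 and 2,'' \emph{SIAM J. Numer. Anal.}, vol.~48, pp.~882--921, 2010.

\bibitem{breitkopf} J.~Breitkopf and S.~Ulbrich, ``A sensitivity calculus for optimal control of the generalized Riemann problem for hyperbolic systems of conservation laws,'' arXiv:2509.22076, 2025.

\bibitem{schafer} F.~Sch\"afer, ``Information geometric regularization for computing sensitivities of flows with shocks,'' arXiv:2608.09759, 2026.

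\bibitem{evans} E.~N. Evans, O.~So, A.~P. Kendall, G.-H. Liu, and E.~A. Theodorou, ``Spatio-temporal differential dynamic programming for control of fields,'' arXiv:2104.04044, 2021.

\bibitem{jacobson} D.~H. Jacobson and D.~Q. Mayne, \emph{Differential Dynamic Programming}. American Elsevier, 1970.

\bibitem{hopf} E.~Hopf, ``The partial differential equation $u_t+uu_x=\mu u_{xx}$,'' \emph{Comm. Pure Appl. Math.}, vol.~3, pp.~201--230, 1950.

\bibitem{bakhtin} Y.~Bakhtin and L.~Li, ``Thermodynamic limit for directed polymers and stationary solutions of the Burgers equation,'' \emph{Comm. Pure Appl. Math.}, vol.~72, pp.~536--619, 2019.

\bibitem{talagrand} M.~Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem{revuz} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

\bibitem{micchelli} C.~A. Micchelli, ``A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation,'' \emph{Rocky Mountain J. Math.}, vol.~10, pp.~485--497, 1980.

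\bibitem{balazs} M.~Bal\'azs and T.~Sepp\"al\"ainen, ``A convexity property of expectations under exponential weights,'' arXiv:0707.4273, 2007.

\bibitem{lions} P.-L. Lions, \emph{Generalized Solutions of Hamilton--Jacobi Equations}. Pitman, 1982.

\bibitem{lin} C.-T. Lin and E.~Tadmor, ``$L^1$-stability and error estimates for approximate Hamilton--Jacobi solutions,'' \emph{Numer. Math.}, vol.~87, pp.~701--735, 2001.

\bibitem{kitagawa} J.~Kitagawa, Q.~M\'erigot, and B.~Thibert, ``Convergence of a Newton algorithm for semi-discrete optimal transport,'' \emph{J. Eur. Math. Soc.}, vol.~21, pp.~2603--2651, 2019.

\bibitem{dunn} J.~C. Dunn and D.~P. Bertsekas, ``Efficient dynamic programming implementations of Newton's method for unconstrained optimal control problems,'' \emph{J. Optim. Theory Appl.}, vol.~63, pp.~23--38, 1989.

\bibitem{nesterov} Y.~Nesterov and B.~T. Polyak, ``Cubic regularization of Newton method and its global performance,'' \emph{Math. Program.}, vol.~108, pp.~177--205, 2006.

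\bibitem{smale} S.~Smale, ``An infinite dimensional version of Sard's theorem,'' \emph{Amer. J. Math.}, vol.~87, pp.~861--866, 1965.

\end{thebibliography}

%=====================================================================
\newpage
\section*{Supplementary Information}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proof of Lemma~\ref{lem:gronwall}}\label{sec:S1}

\begin{proof}
We have $\|b_r\|_{C^2}+\|c_r\|_{C^1}\le C\omega_r$ and $\int_0^t\omega_r\rd r\le C$. Put $f_r=x-rp+n_r$. Picard iteration gives a unique solution $\xi$ of \eqref{eq:Gamma} for each $f\in\Omega$. The linearized equation
\[
\delta\xi_r=\delta f_r+\int_0^r(r-s)\,Db_s(\xi_s)\,\delta\xi_s\rd s
\]
is also uniquely solvable, and Gronwall's inequality gives $\|\delta\xi\|_\infty\le C\|\delta f\|_\infty$. By the implicit function theorem $\Gamma$ is smooth, with $\|D\Gamma\|\le C$. The second variation solves the same linear equation with $\delta f_r$ replaced by $\int_0^r(r-s)D^2b_s(\xi_s)[\delta_1\xi_s,\delta_2\xi_s]\rd s$. Hence $\|D^2\Gamma\|\le C$. The bounds on $g$ follow from the chain rule and \eqref{eq:FPbounds}.

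For $\xi\in\Omega$, define $\alpha_r=\alpha_r(\xi)$ by the linear Volterra equation
\[
\alpha_r=c_r(\xi_r)+Db_r(\xi_r)^\top\int_r^t(s-r)\,\alpha_s\rd s .
\]
It has a unique integrable solution, which depends smoothly on $\xi$. We have $|\alpha_r|\le C\omega_r(1+\int_r^t|\alpha_s|\rd s)$. Gronwall's inequality, applied backward in $r$, bounds the integral by $C$, so $|\alpha_r|\le C\omega_r$. Differentiating the equation in a direction $\zeta\in\Omega$ gives
\[
|D\alpha_r[\zeta]|\le C\omega_r\Big(\|\zeta\|_\infty+\int_r^t|D\alpha_s[\zeta]|\rd s\Big),
\]
and the same argument yields $\|D\alpha_r\|\le C\omega_r$. Finally, take $\delta f=\delta n$ in the linearized equation. By Fubini's theorem,
\[
\int_0^t\alpha_r\cdot\delta n_r\rd r
=\int_0^t\Big(\alpha_s-Db_s(\xi_s)^\top\!\int_s^t(r-s)\,\alpha_r\rd r\Big)\cdot\delta\xi_s\rd s
=\int_0^tc_s(\xi_s)\cdot\delta\xi_s\rd s .
\]
The right side is $DF(\xi)[\delta\xi]$, which proves \eqref{eq:alpha}.
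\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:S2}

\begin{proof}
(a) The argument is that of \cite{nesterov}, adapted to a Hilbert space and to constants that are valid on a ball. Write $J=J_\eps$. By \eqref{eq:J23}, \eqref{eq:second} and Lemma~\ref{lem:sigma},
\[
\big|D^2J(U)[v,v]-R\|v\|^2\big|\le C\|v\|_1^2 ,
\]
and by \eqref{eq:main3} this also holds for $\eps=0$. A bounded bilinear form on $L^1(0,T;\R^k)$ has a bounded kernel, so $D^2J(U)-RI$ is compact on $\mathcal U$. The model $\mathcal M(v)$ minimized in \eqref{eq:cubic} is therefore weakly sequentially lower semicontinuous. It is also coercive, so it has a minimizer $v=v^i$, and $\mathcal M(v)\le\mathcal M(0)=0$.

Suppose that $J(U^i)\le\bar J$, so that $\|U^i\|\le K-1$. If $\|v\|>1$, then
\[
\mathcal M(v)\ge-L\|v\|-\tfrac L2\|v\|^2+\tfrac{3L}2\|v\|^3>0,
\]
which is impossible. So $\|v\|\le1$, and the step stays in the ball of radius $K$. By \eqref{eq:main2},
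\[
J(U^{i+1})\le J(U^i)+\mathcal M(v)-\tfrac{\Lambda-L}6\|v\|^3\le J(U^i)-\tfrac\Lambda7\|v\|^3 .
\]
By induction this holds for all $i$. The first- and second-order necessary conditions for a minimum of $\mathcal M$ give
\[
DJ(U^i)+D^2J(U^i)v+\tfrac\Lambda2\|v\|v=0,\qquad D^2J(U^i)\ge-\Lambda\|v\|I .
\]
Together with \eqref{eq:main2}, they imply $\|DJ(U^{i+1})\|\le\Lambda\|v\|^2$ and $D^2J(U^{i+1})\ge-2\Lambda\|v\|I$. Since $J\ge0$, one of the first $n$ steps has $\|v\|^3\le7\bar J/(\Lambda n)$. For $n\ge7\bar J\Lambda^{1/2}\eta^{-3/2}$ that step satisfies $\|v\|\le(\eta/\Lambda)^{1/2}$, which proves (a).

(b) Let $\mathcal B$ be the closed ball of radius $r$ about $U^*$. By \eqref{eq:main2}, $D^2J_0\ge\frac32\mu I$ on $\mathcal B$. Choose $\eps_0\in(0,1]$ with $L\eps_0^{1/3}\le\mu/2$ and $2L\eps_0^{2/3}/\mu\le r/4$. For $\eps\le\eps_0$, \eqref{eq:main3} gives $D^2J_\eps\ge\mu I$ on $\mathcal B$ and $\|DJ_\eps(U^*)\|\le L\eps^{2/3}$. Thus $J_\eps$ has a unique minimizer $U_\eps$ on $\mathcal B$, and
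\[
0\ge J_\eps(U_\eps)-J_\eps(U^*)\ge-L\eps^{2/3}\|U_\eps-U^*\|+\tfrac\mu2\|U_\eps-U^*\|^2 .
\]
So $\|U_\eps-U^*\|\le2L\eps^{2/3}/\mu\le r/4$. In particular $U_\eps$ is an interior point, and by strict convexity it is the only critical point in $\mathcal B$.

Put $e^i=U^i-U_\eps$, so that $\|e^0\|\le r/2$. If $\|e^i\|\le r/2$, then $U^i\in\mathcal B$ and
\[
e^{i+1}=D^2J_\eps(U^i)^{-1}\int_0^1\big(D^2J_\eps(U^i)-D^2J_\eps(U_\eps+se^i)\big)e^i\rd s .
\]
Hence $\|e^{i+1}\|\le\frac L{2\mu}\|e^i\|^2\le\frac18\|e^i\|$, and the claim follows by induction.
\end{proof}

\end{document}
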